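# A Short Proof of the Convergence of Asynchronous Iterative Waterfilling under the Spectral Radius Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the rate maximization game on the Gaussian frequency-selective interference channel with power budgets and spectral masks. Scutari, Palomar and Barbarossa proved that, if a certain matrix of normalized cross gains has spectral radius below one, then the game has a unique Nash equilibrium and iterative waterfilling converges to it from any feasible starting point. The schedule may be totally asynchronous: every user must keep updating, and old measurements must eventually be discarded. We give a short, self-contained proof under the same hypotheses. It consists of one inequality, obtained by ordering two water levels, and its application to the diameters of the tails of the iterates. It needs no projection theorem, weighted norm, fixed-point theorem or general theorem on asynchronous iterations. Under the same spectral condition, the inequality also gives convergence of the smoothed algorithm and geometric convergence of the sequential and simultaneous algorithms.

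## 1 Introduction and Motivation

We study $Q$ links that share $N$ carriers and treat each other's signals as noise. Each link spreads its power over the carriers so as to maximize its own rate, and its best choice is to waterfill over the interference it measures. The Iterative WaterFilling Algorithm (IWFA) lets the links do this repeatedly. The question is whether the process settles at a Nash Equilibrium (NE).

Yu, Ginis and Cioffi [2] introduced the sequential IWFA and gave convergence conditions for two users. Cendrillon et al. [3] treated sequential and parallel updates by many users under a uniform bound on the cross gains. Luo and Pang [4] obtained a spectral radius condition for sequential updates from a linear complementarity formulation. Shum, Leung and Sung [5] studied synchronous and asynchronous updates by viewing waterfilling as a piecewise affine map. Scutari, Palomar and Barbarossa [6] viewed it as a Euclidean projection, and they compare the last three approaches in [7].

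The theorem considered here is the main result of [1]. It allows spectral masks, unbounded delays and arbitrary update frequencies. Its condition, $\rho(\mathbf S^{\max})<1$, also ignores the carriers that a user never occupies. The proof in [1] combines the projection property from [6], a weighted block-maximum norm supplied by Perron–Frobenius theory, an existence theorem for equilibria, and the Asynchronous Convergence Theorem of Bertsekas and Tsitsiklis [8]. The later treatments known to us also go through contraction theory for asynchronous iterations [7], [9], [10]. The Lyapunov analysis in [11] is an alternative for the last step, but it starts from a fixed point and a contraction in a block-maximum norm.

Our contribution is a direct proof of the same theorem, based on two observations.

1. Two allocations of one user have the same total power, so their $\ell_1$ distance can be computed from either the positive or the negative part of their difference. We may therefore choose the side on which the change of water level has a favorable sign, and discard that change. The resulting estimate has exactly the coefficients $\mathbf S^{\max}$.
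2. Applied to pairs of iterates, this estimate bounds the diameters of the tails of the trajectory by powers of $\mathbf S^{\max}$. The trajectory is thus a Cauchy sequence, and the equilibrium is obtained as its limit.

Both observations have antecedents. Summing the positive and negative parts of a power change goes back to [2] and is also used in [3]; these are the closest earlier arguments. Deriving an $\ell_1$ bound from monotonicity and conservation of mass is familiar from the lemma of Crandall and Tartar [12]. Cutting time into epochs is standard for asynchronous iterations, and so is the use of a nonnegative matrix of Lipschitz constants [8], [13], [14]. What we add is that these elementary devices suffice for the full theorem of [1], including masks and reduced carrier sets.

Section 2 describes the game. Section 3 states the convergence theorems, Section 4 specializes them to sequential and simultaneous updates, and Section 5 concludes. The convergence proofs are in the Appendix.

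## 2 System Model and Problem Formulation

We use the model and normalization of [1].

### 2.1 System model

Let $\Omega=\{1,\dots,Q\}$ be the set of links. The channels are fixed, the codebooks are Gaussian, and each receiver measures its noise plus interference exactly. On carrier $k$, the noise variance at receiver $q$ is $\sigma_q^2(k)>0$, and the gain from transmitter $r$ to receiver $q$ is $H_{qr}(k)$. This gain includes the path loss and the power budget of transmitter $r$. As the waterfilling formula requires, $H_{qq}(k)\neq0$.

The normalized power allocation of user $q$ ranges over

$$
\mathscr P_q=\Big\{\mathbf p_q\in\mathbb R^N:\ \sum_{k=1}^N p_q(k)=N,\quad 0\le p_q(k)\le p_q^{\max}(k)\ \text{ for all }k\Big\}. \tag{1}
$$

The masks $p_q^{\max}(k)\in[0,+\infty]$ satisfy $\sum_k p_q^{\max}(k)>N$. We write $\mathscr P=\prod_q\mathscr P_q$, and the subscript $-q$ denotes all users other than $q$. The normalized cross gains and the normalized noise plus interference are

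$$
h_{qr}(k)=\frac{|H_{qr}(k)|^2}{|H_{qq}(k)|^2},\qquad
a_q(k)=\frac{\sigma_q^2(k)}{|H_{qq}(k)|^2}+\sum_{r\ne q}h_{qr}(k)\,p_r(k). \tag{2}
$$

### 2.2 Problem formulation as a game

In the game $\mathscr G$, user $q$ chooses $\mathbf p_q\in\mathscr P_q$ and receives the rate

$$
R_q(\mathbf p_q,\mathbf p_{-q})=\frac1N\sum_{k=1}^N\log\Big(1+\frac{p_q(k)}{a_q(k)}\Big). \tag{3}
$$

**Definition 1.** A profile $\mathbf p^\star\in\mathscr P$ is a (pure) NE if, for every $q$, the allocation $\mathbf p_q^\star$ maximizes $R_q(\cdot,\mathbf p^\star_{-q})$ over $\mathscr P_q$.

Let $[t]_0^b=\min\{\max\{t,0\},b\}$ and $t^+=\max\{t,0\}$. The waterfilling operator is

$$
\big[\mathsf{WF}_q(\mathbf p_{-q})\big]_k=\big[\mu-a_q(k)\big]_0^{p_q^{\max}(k)},\qquad k=1,\dots,N, \tag{4}
$$

where the water level $\mu$ makes the entries sum to $N$. Such a level exists and is positive, because the sum is continuous in $\mu$, vanishes for $\mu\le 0$, and exceeds $N$ for large $\mu$. The following fact is classical, and we include its proof for completeness.

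**Proposition 1.** *The vector (4) is the unique maximizer of $R_q(\cdot,\mathbf p_{-q})$ over $\mathscr P_q$. Hence the Nash equilibria are exactly the solutions in $\mathscr P$ of*

$$
\mathbf p_q^\star=\mathsf{WF}_q(\mathbf p^\star_{-q}),\qquad q\in\Omega. \tag{5}
$$

**Proof.** Let $\mathbf x$ be the vector (4), and let $\mathbf y\in\mathscr P_q$ differ from $\mathbf x$. If $y(k)>x(k)$, then $x(k)$ is below its mask, so $a_q(k)+x(k)\ge\mu$. If $y(k)<x(k)$, then $x(k)>0$, so $a_q(k)+x(k)\le\mu$. In both cases

$$
\log\frac{a_q(k)+y(k)}{a_q(k)+x(k)}<\frac{y(k)-x(k)}{a_q(k)+x(k)}\le\frac{y(k)-x(k)}{\mu}.
$$

Summed over the carriers with $y(k)\ne x(k)$, the right side is zero. Thus $\mathbf y$ has a strictly smaller rate than $\mathbf x$. ∎

## 3 Asynchronous Iterative Waterfilling

User $q$ updates at the times in a set $\mathcal T_q\subseteq\{0,1,2,\dots\}$. When it updates at time $n$, it sees the allocation that user $r$ had at time $\tau_r^q(n)$. The schedule is *totally asynchronous* [8] if, for all $q$ and $r\ne q$:

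- **A1.** $0\le\tau_r^q(n)\le n$.
- **A2.** $\tau_r^q(n)\to\infty$ as $n\to\infty$ in $\mathcal T_q$.
- **A3.** $\mathcal T_q$ is infinite.

We write $\mathbf p_{-q}^{(\tau^q(n))}=\big(\mathbf p_r^{(\tau_r^q(n))}\big)_{r\ne q}$ for the profile seen by user $q$.

For each $q$, fix any set $\mathcal D_q\subseteq\{1,\dots,N\}$ containing all the carriers that waterfilling can make user $q$ occupy:

$$
\mathcal D_q\supseteq\mathcal D_q^{\min}=\big\{k:\ [\mathsf{WF}_q(\mathbf p_{-q})]_k\ne0\ \text{ for some }\mathbf p_{-q}\in\mathscr P_{-q}\big\}. \tag{6}
$$

The nonnegative $Q\times Q$ matrix $\mathbf S^{\max}=(S_{qr})$ is given by

$$
S_{qq}=0,\qquad S_{qr}=\max_{k\in\mathcal D_q\cap\mathcal D_r}h_{qr}(k)\quad(r\ne q), \tag{7}
$$

where a maximum over the empty set is zero. This is the matrix of [1], with the path losses and power ratios absorbed into $h_{qr}(k)$.

**Algorithm 1: Asynchronous IWFA.** Choose $\mathbf p^{(0)}\in\mathscr P$. For $n=0,1,\dots$ and $q\in\Omega$, set

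$$
\mathbf p_q^{(n+1)}=\begin{cases}\mathsf{WF}_q\big(\mathbf p_{-q}^{(\tau^q(n))}\big),& n\in\mathcal T_q,\\[2pt] \mathbf p_q^{(n)},&\text{otherwise.}\end{cases} \tag{8}
$$

**Theorem 1** ([1, Theorem 1]). *Suppose that the spectral radius of $\mathbf S^{\max}$ satisfies*

$$
\rho(\mathbf S^{\max})<1. \tag{C1}
$$

*Then $\mathscr G$ has exactly one NE. Algorithm 1 converges to it for every $\mathbf p^{(0)}\in\mathscr P$ and every schedule satisfying A1–A3.*

**Proof.** Lemma 1 bounds the $\ell_1$ change in the response of user $q$ by the changes of the other users, with weights $S_{qr}$. This forces the tails of the trajectory to shrink to a point. The complete argument is in Appendix A. ∎

**Remark 1 – Comparison with the original proof.** Lemma 1 replaces the identification of waterfilling with a projection and the nonexpansiveness of projections. The estimate on diameters replaces the weighted norms, the existence theorem for equilibria, the boxes centered at an equilibrium, and the Asynchronous Convergence Theorem. Beyond elementary analysis, we use only the fact that $\mathbf S^j\to\mathbf 0$ for a square matrix $\mathbf S$ with $\rho(\mathbf S)<1$ [15, Section 5.6].

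The algorithm can also be run with memory.

**Algorithm 2: Smoothed asynchronous IWFA.** Choose $\mathbf p^{(0)}\in\mathscr P$ and $\alpha_q\in[0,1)$ for $q\in\Omega$. For $n=0,1,\dots$ and $q\in\Omega$, set

$$
\mathbf p_q^{(n+1)}=\begin{cases}\alpha_q\mathbf p_q^{(n)}+(1-\alpha_q)\,\mathsf{WF}_q\big(\mathbf p_{-q}^{(\tau^q(n))}\big),& n\in\mathcal T_q,\\[2pt] \mathbf p_q^{(n)},&\text{otherwise.}\end{cases} \tag{9}
$$

**Theorem 2** ([1, Theorem 2]). *Under (C1), Algorithm 2 converges to the unique NE for every $\mathbf p^{(0)}\in\mathscr P$, all $\alpha_q\in[0,1)$, and every schedule satisfying A1–A3.*

**Proof.** See Appendix B. ∎

**Remark 2 – Initial power on unused carriers.** The argument in [1] uses the fact that, once user $q$ has updated, its allocation vanishes outside $\mathcal D_q$. This is true for Algorithm 1. When $\alpha_q>0$, however, power initially placed outside $\mathcal D_q$ decays without ever reaching zero. Appendix B accounts for this residual power.

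## 4 Two Special Cases: Sequential and Simultaneous IWFAs

In the *sequential* IWFA the users update one at a time in a fixed cyclic order. In the *simultaneous* IWFA they all update at every step. Both use current measurements, so $\tau_r^q(n)=n$. The proof of Theorem 1 gives a rate for these schedules, and for any schedule with bounded gaps and delays.

**Theorem 3** (cf. [1, Theorem 3]). *Assume (C1) and A1. Suppose that every user updates at least once in any $L$ consecutive steps, and that $n-\tau_r^q(n)\le M$ at every update. Put $B=L+M$, and let $\mathbf p^\star$ be the NE. Then, for every $\mathbf p^{(0)}\in\mathscr P$, $q\in\Omega$ and $j\ge0$, Algorithm 1 satisfies*

$$
\big\|\mathbf p_q^{(n)}-\mathbf p_q^\star\big\|_1\le 2N\big[(\mathbf S^{\max})^j\mathbf 1\big]_q\qquad\text{for all }n\ge(j+1)B, \tag{10}
$$

*where $\mathbf 1$ is the all-ones vector. In particular, the sequential IWFA ($B=Q$) and the simultaneous IWFA ($B=1$) converge geometrically.*

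**Proof.** See Appendix B. ∎

## 5 Conclusion

We have reproved, with unchanged hypotheses, the theorem of [1] that totally asynchronous iterative waterfilling converges to the unique NE when $\rho(\mathbf S^{\max})<1$. In the $\ell_1$ distance, conservation of power removes the water level from the comparison of two responses. Convergence of the iterates, existence of the equilibrium and its uniqueness all follow from the resulting inequality.

## Appendix

Throughout, $\mathbf S=\mathbf S^{\max}$, and inequalities between vectors are componentwise. Since $\mathbf S$ is nonnegative, multiplication by $\mathbf S$ preserves them.

### A Proof of Theorem 1

**A property of the waterfilling mapping.** Any two vectors $\mathbf x,\mathbf y\in\mathscr P_q$ have the same sum, so

$$
\Delta(\mathbf x,\mathbf y):=\tfrac12\|\mathbf x-\mathbf y\|_1=\sum_k\big(x(k)-y(k)\big)^+=\sum_k\big(y(k)-x(k)\big)^+\le N. \tag{11}
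$$

Let $\mathscr P_q^{\rm eff}$ be the closed set of allocations in $\mathscr P_q$ that vanish outside $\mathcal D_q$, and let $\mathscr P^{\rm eff}=\prod_q\mathscr P_q^{\rm eff}$. By (6), every output of $\mathsf{WF}_q$ lies in $\mathscr P_q^{\rm eff}$.

**Lemma 1.** *For all $\mathbf p,\mathbf p'\in\mathscr P^{\rm eff}$ and $q\in\Omega$,*

$$
\Delta\big(\mathsf{WF}_q(\mathbf p_{-q}),\mathsf{WF}_q(\mathbf p'_{-q})\big)\le\sum_{r\ne q}S_{qr}\,\Delta(\mathbf p_r,\mathbf p'_r). \tag{12}
$$

**Proof.** Call the two responses $\mathbf x,\mathbf x'$, their water levels $\mu,\mu'$, and the corresponding quantities in (2) $a_q,a_q'$. The claim is symmetric in $\mathbf p$ and $\mathbf p'$, so we may assume $\mu\le\mu'$. The map $t\mapsto[t]_0^b$ is nondecreasing and $1$-Lipschitz. Hence, by (4) and (2),

$$
\big(x(k)-x'(k)\big)^+\le\big(a_q'(k)-a_q(k)\big)^+\le\sum_{r\ne q}h_{qr}(k)\big(p_r'(k)-p_r(k)\big)^+. \tag{13}
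$$

Sum over $k\in\mathcal D_q$. The left side gives $\Delta(\mathbf x,\mathbf x')$, because both responses vanish outside $\mathcal D_q$. On the right, the $r$-th term vanishes unless $k\in\mathcal D_r$, in which case $h_{qr}(k)\le S_{qr}$. By (11), this term contributes at most $S_{qr}\Delta(\mathbf p_r,\mathbf p_r')$. ∎

The theorem now follows in two steps.

*Step 1: The iterates converge.* Put $n_0=0$. Given $n_j$, use A2 to choose $t\ge n_j$ such that all updates from time $t$ on use only allocations dated $n_j$ or later. Then use A3 to choose $n_{j+1}$ such that every user updates during $[t,n_{j+1})$. Define the tails

$$
K_q^j=\{\mathbf p_q^{(n)}:n\ge n_j\}.
$$

For $n\ge n_{j+1}$, the allocation $\mathbf p_q^{(n)}$ was produced by an update at time $t$ or later. Therefore

$$
K_q^{j+1}\subseteq\mathsf{WF}_q\Big(\prod_{r\ne q}K_r^j\Big),\qquad j\ge0. \tag{14}
$$

In particular, $K_q^j\subseteq\mathscr P_q^{\rm eff}$ for $j\ge1$. Let $\delta_q^j\le N$ be the diameter of $K_q^j$ in the distance $\Delta$, and let $\boldsymbol\delta^j=(\delta_q^j)_{q\in\Omega}$. By (14) and Lemma 1, $\boldsymbol\delta^{j+1}\le\mathbf S\boldsymbol\delta^j$ for $j\ge1$. Hence, by (C1),

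$$
\boldsymbol\delta^{j+1}\le N\,\mathbf S^j\mathbf 1\longrightarrow\mathbf 0. \tag{15}
$$

So $\mathbf p^{(n)}$ is a Cauchy sequence, and it converges to some $\mathbf p^\star\in\mathscr P^{\rm eff}$.

*Step 2: The limit is the only NE.* By Lemma 1, $\mathsf{WF}_q$ is continuous on $\mathscr P^{\rm eff}_{-q}$. Let $n\to\infty$ along $\mathcal T_q$ in (8). By A2, the argument of $\mathsf{WF}_q$ eventually lies in $\mathscr P^{\rm eff}_{-q}$ and tends to $\mathbf p^\star_{-q}$. Thus $\mathbf p^\star$ satisfies (5) and is a NE.

Any NE $\mathbf p'$ lies in $\mathscr P^{\rm eff}$, by (5). By Lemma 1, the vector $\mathbf e$ with entries $e_q=\Delta(\mathbf p_q^\star,\mathbf p_q')$ satisfies $\mathbf e\le\mathbf S\mathbf e$. Hence $\mathbf e\le\mathbf S^j\mathbf e\to\mathbf 0$, and $\mathbf p'=\mathbf p^\star$. ∎

### B Proof of Theorems 2 and 3

Let $\mathbf p^\star$ be the NE given by Theorem 1.

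**Proof of Theorem 2.** Repeat the proof of Lemma 1 for the pair formed by $\mathbf p^\star$ and an arbitrary $\mathbf p\in\mathscr P$. The only change concerns the carriers $k\in\mathcal D_q\setminus\mathcal D_r$. There $p_r^\star(k)=0$, so the $r$-th term of (13) is at most $h_{qr}(k)p_r(k)$, whichever water level is lower. Thus

$$
\Delta\big(\mathsf{WF}_q(\mathbf p_{-q}),\mathbf p_q^\star\big)\le\sum_{r\ne q}S_{qr}\,\Delta(\mathbf p_r,\mathbf p_r^\star)+\sum_{r\ne q}\ \sum_{k\in\mathcal D_q\setminus\mathcal D_r}h_{qr}(k)\,p_r(k). \tag{16}
$$

For $k\notin\mathcal D_r$, each update of user $r$ multiplies $p_r^{(n)}(k)$ by $\alpha_r<1$, so $p_r^{(n)}(k)\to0$ by A3. Put $u_q(n)=\Delta(\mathbf p_q^{(n)},\mathbf p_q^\star)$. By (9), the triangle inequality, (16) and A2,

$$
u_q(n+1)\le\alpha_qu_q(n)+(1-\alpha_q)\sum_{r\ne q}S_{qr}\,u_r\big(\tau_r^q(n)\big)+o(1)
$$

as $n\to\infty$ in $\mathcal T_q$.

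Let $e_q=\limsup_n u_q(n)\le N$. Since $u_q$ changes only when user $q$ updates, the upper limit of the left side along $\mathcal T_q$ equals $e_q$. Using A2 on the right side, we obtain

$$
e_q\le\alpha_qe_q+(1-\alpha_q)[\mathbf S\mathbf e]_q .
$$

As $\alpha_q<1$, this gives $\mathbf e\le\mathbf S\mathbf e$. Hence $\mathbf e\le\mathbf S^j\mathbf e\to\mathbf 0$, and $\mathbf p^{(n)}\to\mathbf p^\star$. ∎

**Proof of Theorem 3.** The hypotheses imply A2 and A3. For $n\ge B$, the allocation $\mathbf p_q^{(n)}$ was produced at time $n-L$ or later, from allocations dated $n-B$ or later. Hence (14) and (15) hold with $n_j=jB$. Since $\mathbf p_q^\star$ lies in the closure of $K_q^{j+1}$, we have $\Delta(\mathbf p_q^{(n)},\mathbf p_q^\star)\le\delta_q^{j+1}$ for $n\ge(j+1)B$. Together with (15), this gives (10).

For any $\lambda$ with $\rho(\mathbf S)<\lambda<1$, the powers of $\mathbf S/\lambda$ tend to zero. So $\mathbf S^j\mathbf 1=O(\lambda^j)$, and the error at time $n$ is $O(\lambda^{n/B})$. ∎
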